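# A Short Proof of Coverage for the Conformalized Semi-supervised Random Forest

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Conformalized Semi-Supervised Random Forest (CSForest) of Han, Xu and Guan (2024) is a set-valued classifier trained on both labeled data and unlabeled test data. Its main guarantee is that each observed class is covered with probability at least $1-2\alpha$ under arbitrary label shift and in the presence of outliers. The known proof conditions on the test bootstraps, couples a binomial number of trees with a second forest, establishes exchangeability of a comparison matrix, and counts the weak players of a tournament. We give a self-contained proof in two short steps. The key observation is that the test bootstrap, which the known proof conditions away, already supplies the thinning that the binomial number of trees was meant to provide. The binomial law therefore never enters the argument, and the guarantee holds for every fixed number of trees.

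## 1 INTRODUCTION

A set-valued classifier reports all labels that are plausible for a test sample, and can flag an outlier by reporting none. Such a classifier should retain the true label with a prescribed probability, even when class proportions change after training or new classes appear. This is easy to guarantee if some data are held out for calibration. It is more delicate when the same samples are used for fitting and calibration, and the test samples take part in the fit.

CSForest (Han, Xu and Guan, 2024) works in the second setting. Each tree is grown on bootstrap samples of both the training set and the test set. A test sample is then compared with a training sample using only the trees that saw neither. Theorem 3.3 of that paper gives per-class coverage $1-2\alpha$ when the number of trees is drawn from a particular binomial distribution, a device taken from Kim, Xu and Barber (2020).

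This note revisits that theorem and makes two contributions:

1. We give a short proof that relies on no earlier result in conformal prediction. It consists of the bound $(1-1/m)^m(1+1/n)^n\le 1$, which lets us place the test sample among the training samples, and one chain of inequalities involving two random indices.
2. We show that the guarantee holds for every fixed number of trees. The original theorem follows by averaging over that number.

## 2 RELATED WORK

**Distribution Shift.** The generalized label shift (GLS) model of Guan and Tibshirani (2022) lets the test distribution have arbitrary class proportions and an arbitrary outlier component. Each observed class $k$ keeps the same feature distribution $\mathcal P_k$. We use the sampling model of Han, Xu and Guan (2024): given the labels, all features are independent, and those with label $k$ have law $\mathcal P_k$ in both the training and test sets.

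**Conformal Prediction.** The $1-2\alpha$ guarantee for the jackknife+ is due to Barber, Candès, Ramdas and Tibshirani (2021). They form an exchangeable matrix of pairwise comparisons and bound the number of "strange" rows by a tournament count that goes back to Landau (1953). Angelopoulos, Barber and Bates (2024, Lemma 6.4) give a textbook treatment. Counting arguments of this kind also underlie the recent extensions by Bhattacharyya, Zhang and Barber (2026) and Gasparin (2026). Cheng, Liang and Barber (2026) use induction instead, but for scores trained only on preceding observations, which out-of-bag scores are not.

The closest work is the jackknife+-after-bootstrap of Kim, Xu and Barber (2020). There, every bootstrap sample omits the test point, while only some omit a given training point. They restore symmetry by drawing a binomial number of models and coupling the ensemble with a "lifted" ensemble on all $n+1$ points. Their guarantee for a fixed number of models needs a stability condition.

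We owe two ideas to this literature. Building a forest on $n+1$ points is the idea of Kim et al., although our construction does not use their binomial draw. Our final inequality is a probabilistic form of the pair count of Barber et al. What we add is the use of the test bootstrap to make the lifting possible, and an arrangement of the argument that needs no exchangeable matrix.

## 3 COVERAGE OF CSFOREST WITH ANY NUMBER OF TREES

Let $\mathcal I_k$ index the $n\ge1$ training samples of class $k$, and let $\mathcal I_{te}$ index the $m\ge1$ test samples. Fix $\alpha\in(0,1)$. Algorithm 1 recalls how CSForest decides whether to report label $k$.

> **Algorithm 1: CSForest for class $k$, with $B$ trees**
>
> 1. Independently for $b=1,\dots,B$, draw with replacement $n$ indices from $\mathcal I_k$, $m$ indices from $\mathcal I_{te}$, and a prescribed number of indices from the other training classes. Grow a random forest tree on these samples, with the test samples forming one extra class. Let $\hat G^b_k(x)$ be its output for class $k$.
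> 2. For $i\in\mathcal I_{te}$ and $j\in\mathcal I_k$, let $\mathcal B_{ij}$ be the set of trees that drew neither $i$ nor $j$. Let $\hat s^{ij}(x)$ be the average of $\hat G_k^b(x)$ over $b\in\mathcal B_{ij}$.
> 3. Put $k$ in $\hat C(x_i)$ if and only if $\hat s_{ik}\ge\alpha$, where
> $$
> \hat s_{ik}=\frac{1+\sum_{j\in\mathcal I_k}\mathbb 1\{\hat s^{ij}(x_i)\ge \hat s^{ij}(x_j)\}}{n+1}.\tag{1}
> $$

Han, Xu and Guan run this algorithm with $B\sim\mathrm{Binomial}\big(\tilde B,(1-\tfrac1{n+1})^n\big)$ for a given integer $\tilde B\ge1$.

**Remark 3.1.** As in Kim et al. (2020), an empty average is set to zero, so an empty $\mathcal B_{ij}$ gives a tie. Thus $k$ is rejected exactly when more than $(1-\alpha)(n+1)$ training samples strictly outscore $x_i$, and samples with empty $\mathcal B_{ij}$ are excluded from this count. This is the rule analyzed in the original proof, which uses all $n$ comparisons and the denominator $n+1$. Another way of excluding these samples is considered in Proposition 3.3.

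**Theorem 3.2.** *Assume the GLS model. For every fixed integer $B\ge0$, every observed class $k$ and every $i\in\mathcal I_{te}$,*
$$
\mathbb P\big[k\in\hat C(x_i)\mid y_i=k\big]\ge1-2\alpha .
$$
*Hence the same bound holds for any random $B$ that, given the labels, is independent of the features and of the draws in Algorithm 1. In particular, it holds for the binomial choice above, for every $\tilde B\ge1$.*

The last sentence is Theorem 3.3 of Han, Xu and Guan (2024). Averaging over $k$ gives coverage $1-2\alpha$ for inliers, whatever their class proportions in the test set.

The proof is in Appendix A.1, and its idea is as follows. A tree is of use for $x_i$ only if its test bootstrap omits $i$, which has probability at most $1/e$. Allowing $x_i$ into the class-$k$ bootstrap multiplies the number of possible bootstrap samples by $(1+1/n)^n\le e$. The discarded trees therefore leave enough probability to give each new bootstrap sample the same chance as an old one. In the resulting forest, any of the $n+1$ samples can play the part of the test sample.

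Remark 3.2 of the original paper says that samples with empty $\mathcal B_{ij}$ are left out of calibration, but gives no modified formula. One could also read it as removing them from both the numerator and the denominator of (1). Call the resulting statistic $\hat s^\circ_{ik}$. It is not treated in the original proof, but our argument extends to it as follows.

**Proposition 3.3.** *In the setting of Theorem 3.2, condition on the labels, with $y_i=k$, and let $\delta=\mathbb P[\mathcal B_{ij}=\emptyset]$. Then*
$$
\mathbb P[\hat s^\circ_{ik}<\alpha]\le\max\{2\alpha,\;n\delta\}.
$$
*For the binomial choice of $B$ and $n,m\ge2$, the right side equals $2\alpha$ whenever $\tilde B\ge36\log\frac{n}{2\alpha}$.*

The proof is in Appendix A.2. For $n=500$ and $\alpha=0.05$, it suffices that $\tilde B\ge307$. The original experiments at these values use 3000 trees.

## 4 COMPARISON WITH THE EARLIER PROOF

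The simplest earlier proof we know is the reduction of Han, Xu and Guan, completed by the arguments of Kim et al. and the tournament lemma. Table 1 compares that proof, including the parts it cites, with ours.

*Table 1: How the two proofs handle each task.*

| Task | Earlier proof | Present proof |
|---|---|---|
| Test bootstrap | Condition on all test bootstraps, write $B$ as a sum of Bernoulli variables, and re-index the remaining trees | Enters through one number, $q\le1/e$ |
| Adding $x_i$ to class $k$ | Identify a second binomial count and couple it with rejection sampling | Use the same formula (2) on a larger set |
| Symmetry | Show that the comparison matrix is exchangeable, using order invariance of the learner and the aggregation | No separate step, since each row is a run of CSForest |
| Factor of two | Bound the number of strange points, then convert the bound to a probability | The single display (3) |

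The savings in the first two rows come from averaging over the test bootstrap. Conditioning on it discards the randomness that makes lifting possible, and that randomness must then be recovered from $B$. This is also why the earlier proof does not reach fixed $B$.

## 5 DISCUSSION

CSForest can be run with a fixed number of trees at no cost in its coverage guarantee. The proof uses no property of decision trees, so it applies to any randomized base learner, including one that depends on the order of its inputs. From the GLS model it uses only that $x_i$ and the class-$k$ training samples are exchangeable given the remaining data.

**Future Work.** We do not know whether the renormalized statistic $\hat s^\circ_{ik}$ keeps the bound $2\alpha$ in forests so small that $n\delta>2\alpha$. Our argument also does not settle the fixed-$B$ question for the ordinary jackknife+-after-bootstrap, which has no test bootstrap.

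## A PROOFS

### A.1 Proof of Theorem 3.2

Write $X_0=x_i$, and let $X_1,\dots,X_n$ be the training features of class $k$. Condition on all labels, with $y_i=k$, and on all other features. Then $X_0,\dots,X_n$ are i.i.d., and it suffices to show that $\beta:=\mathbb P[\hat s_{ik}<\alpha]\le2\alpha$.

Call a tree *usable* if its test bootstrap omits $i$. This has probability $q=(1-1/m)^m$, and only usable trees enter $\hat s_{ik}$. If $q=0$ then $\hat s_{ik}=1$, so assume $q>0$.

A usable tree has the form $g(\,\cdot\,;X_s,\xi)$ for a fixed map $g$. Here $s\in\{1,\dots,n\}^n$ is its class-$k$ bootstrap, $X_s=(X_{s_1},\dots,X_{s_n})$, and $\xi$ collects its other two bootstraps and its random feature choices. We may therefore generate the usable trees as follows. Independently for each $b\le B$, draw $\xi_b$ from the law of $\xi$ given usability, and independently draw $S_b$ with
$$
\mathbb P[S_b=s]=q\,n^{-n}\tag{2}
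$$
for each $s\in\{1,\dots,n\}^n$. Set $G_b=g(\,\cdot\,;X_{S_b},\xi_b)$. With the remaining probability, tree $b$ is absent.

**Step 1: every sample can be the test sample.** Let $V=\{0,\dots,n\}$. Build a new forest in the same way, but impose (2) for every $s\in V^n$. This is possible because the total mass is
$$
q\,(1+1/n)^n\le e^{-1}\cdot e=1 .
$$
For $l,j\in V$, define
$$
D(l,j)=\sum_{b\text{ present}:\ l,j\notin S_b}\big(G_b(X_l)-G_b(X_j)\big),
\qquad
p_l=\frac{\#\{j\in V: D(l,j)\ge0\}}{n+1}.
$$

Fix $l$. Trees with $l\in S_b$ do not affect $p_l$, so regard them as absent. What remains is exactly the scheme (2) with training samples $(X_j)_{j\ne l}$. Moreover, $p_l$ is the statistic (1) for the test sample $X_l$: comparing two averages over the same trees amounts to comparing their sums, and $j=l$ contributes the leading $1$. Since $X_0,\dots,X_n$ are i.i.d., $\mathbb P[p_l<\alpha]=\beta$ for every $l\in V$.

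**Step 2: choose the test sample twice.** Let $I,J$ be uniform on $V$, independent of each other and of everything else. Then
$$
\begin{aligned}
\beta^2&\le\mathbb P[p_I<\alpha,\ p_J<\alpha]\\
&\le2\,\mathbb P[p_I<\alpha,\ D(I,J)\ge0]\\
&=2\,\mathbb E\big[p_I\,\mathbb 1\{p_I<\alpha\}\big]\;\le\;2\alpha\beta .
\end{aligned}\tag{3}
$$
The first line is $(\mathbb EZ)^2\le\mathbb EZ^2$ for $Z=\mathbb P[p_I<\alpha\mid\text{data, forest}]$. The second holds because at least one of $D(I,J)$ and $D(J,I)=-D(I,J)$ is nonnegative, and $I$ and $J$ can be interchanged. The equality averages over $J$. Hence $\beta\le2\alpha$.

For random $B$, condition on $B$ and average. $\qquad\blacksquare$

### A.2 Proof of Proposition 3.3

Use the forest of Step 1, leaving $B$ random if it is random, and set $N=n+1$. Call distinct $l,j\in V$ *comparable* if some present tree omits both. Let $d_l$ be the number of indices comparable with $l$, and let $W_l$ be the number of those indices $j$ with $D(l,j)\ge0$. Put
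$$
E_l=\{1+W_l<\alpha(1+d_l)\}.
$$
By the identification in Step 1, each $E_l$ has probability $\gamma:=\mathbb P[\hat s_{ik}^\circ<\alpha]$, and two distinct indices fail to be comparable with probability $\delta$.

Split $E_I\cap E_J$ into three cases: $I=J$, distinct but not comparable, and comparable. Argue as in (3), using $W_I<\alpha N-1$ on $E_I$, to get
$$
\gamma^2\le\mathbb P[E_I\cap E_J]
\le\frac{\gamma}{N}+\frac{n\delta}{N}+\frac2N\,\mathbb E\big[W_I\mathbb 1_{E_I}\big]
\le2\alpha\gamma+\frac{n\delta-\gamma}{N}.
$$
If $\gamma>2\alpha$, this forces $\gamma<n\delta$, which proves the first claim.

A given tree omits both $i$ and $j$ with probability $q(1-1/n)^n$. For the binomial choice of $B$, it follows that
$$
\delta=\Big(1-q\Big(\frac{n-1}{n+1}\Big)^{n}\Big)^{\tilde B}.
$$
When $n,m\ge2$, we have $q\ge1/4$ and $\big(\frac{n-1}{n+1}\big)^n\ge1/9$, since these quantities increase with $m$ and $n$ respectively. Thus $\delta\le e^{-\tilde B/36}$, which gives the second claim. $\qquad\blacksquare$
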